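# A Bounded-Speed Neural Network That Solves Set-Valued Monotone Variational Inequalities in Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—We construct a neural network that reaches an exact solution of a monotone variational inequality within a time depending only on the dimension, with bounded states and bounded speeds. The mapping may be set-valued, provided that it is upper semicontinuous with compact convex values. The convex constraints may be nonsmooth and must satisfy the Slater condition. Let $k$ be the number of variables minus the number of linear equations. Given a feasible point and a bound $R$ on its distance to a solution, the network has $O(k^2)$ neurons, moves its output at speed at most $2R$, and stops at a solution by time $O(k^{3/2}\sqrt{\log k})$. The bound does not involve the number of constraints, a condition number, or an accuracy. A reduced network with $2k+1$ neurons needs no distance bound and has settling time $k^{O(k)}$ in the same setting. Every solver that sees the mapping only near its trajectory needs time $\Omega(\sqrt k)$ at this speed. Both networks are ideal sliding-mode systems, given by differential inclusions and started from a prescribed state.

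**Index Terms**—Finite-time convergence, neural network, self-contracted curve, set-valued mapping, variational inequality.

## I. INTRODUCTION

The problem studied here is to find $u^*\in C$ and $\xi^*\in F(u^*)$ such that

$$(u-u^*)^T\xi^*\ge 0\qquad\forall u\in C, \tag{1}$$

where $F$ is a set-valued mapping and

$$C=\{u\in\Omega \mid g(u)\ge 0,\ Du=d\},\qquad \Omega=\{u\in\mathbb R^n\mid l_i\le u_i\le h_i,\ i=1,\dots,n\}.$$

Some of the bounds may be infinite, $D\in\mathbb R^{p\times n}$ has rank $p<n$, and $g=(g_1,\dots,g_m)^T$. We write $\mathcal D=\{u\mid Du=d\}$ and $k=n-p$. Problem (1) includes linear programs, nonsmooth convex programs, and convex–concave saddle problems.

Gao and Liao [1] proposed a network with $m+n$ neurons for single-valued $F$ and smooth $g$. They proved asymptotic convergence under a cocoercivity condition, or when $F$ is a monotone gradient. They left set-valued mappings and nonsmooth constraints for further research. Their motivation, shared by much of the field, is real-time computation: the running time of iterative algorithms depends heavily on the structure of the problem, and a network is expected to do better. This raises a basic question.

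*Can a network solve every monotone problem (1) exactly, within a time that does not depend on the problem data?*

The question needs a normalization, because a large enough gain makes any convergent flow as fast as one likes. We bound the speed of every neuron. The settling time is then at least the length of the trajectory divided by this speed, and rescaling time cannot shorten a trajectory.

Earlier results do not answer this question. Discontinuous networks solve linear and piecewise linear programs in finite time [2]–[4], but their time bounds depend on the data. Fixed-time models such as [5]–[7] multiply a projection residual by a scalar gain. This leaves the orbits unchanged, and those orbits can be arbitrarily long, even in the plane. The same is true of the orbits of [1] (Example 1).

For convex minimization, steepest descent curves have length at most $k^{O(k)}$ times their diameter [8], [9]. All the general upper bounds that we know for these curves are exponential in $k$; see [10]. Algorithms for chasing nested convex bodies have polynomial movement cost [11], [12], with a better exponent than ours. However, they receive entire convex bodies as input and compute centroids or Steiner points of them. They are not flows with finitely many state variables, and they do not address asymmetric mappings.

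In this paper we answer the question affirmatively.

1. We give a network for (1) with set-valued $F$ and nonsmooth $g$ that has a unique trajectory. It uses neither a projection onto $C$ nor a penalty parameter.
2. We show that the proximal flow of any maximal monotone mapping becomes self-contracted when its parameter grows like the exponential of time. This gives a settling time of $k^{O(k)}$ with $2k+1$ neurons (Theorem 1).
3. Our main result is that an additional layer of adaptive weights lowers the settling time to $O(k^{3/2}\sqrt{\log k})$ (Theorem 2).
4. We prove that time $\Omega(\sqrt k)$ is necessary (Theorem 3).

Several ingredients come from earlier work. The relay in our first equation is the unit control of sliding-mode theory [13], and its constraint gate follows Polyak's switching rule [14]. Proximal flows with a varying parameter were studied in [15]. Lemma 2 is a perturbed version of the mean-width argument of [8], [9]. The weight update is a continuous form of Shor's space dilation [16], analyzed with a potential like that of the online Newton method [17]. The idea of using cutting planes in wide directions and treating thin directions separately comes from [11]. The lower bound combines the cube example of [18] with a resisting oracle [19].

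Below, $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices), $a^+=\max\{a,0\}$, and $N_X$ is the normal cone of a convex set $X$. We put $\operatorname{Sgn}(e)=\{e/\|e\|\}$ for $e\neq0$, and let $\operatorname{Sgn}(0)$ be the closed unit ball. For a set $E$, $\operatorname{Sgn}(E)$ is the union of $\operatorname{Sgn}(e)$ over $e\in E$.

*Definition 1:* $F$ is monotone on $C$ if $(u-u')^T(\xi-\xi')\ge0$ whenever $u,u'\in C$, $\xi\in F(u)$, and $\xi'\in F(u')$.

*Assumptions:*

1. $F$ is monotone and upper semicontinuous on $C$, with nonempty compact convex values. It need not be defined outside $C$.
2. Each $g_i$ is finite and concave on $\mathcal D$. Some $\bar u\in\mathcal D$ satisfies $g(\bar u)>0$ and $l_i<\bar u_i<h_i$ for all $i$.
3. A point $u^0\in C$ and a number $R>0$ are given, and (1) has a solution $u^*$ with $\|u^*-u^0\|\le R$.

If $\Omega$ is bounded, its diameter can serve as $R$. Corollary 1 removes the requirement that $u^0$ be feasible.

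Section II describes the network, and Section III states the results. Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

## II. NEURAL NETWORK MODEL

Let the columns of $Q\in\mathbb R^{n\times k}$ be an orthonormal basis of the null space of $D$. For $u=u^0+RQx$, define

$$G(x)=Q^TF(u),\qquad \varphi(x)=\max\{-g_j(u),\ l_i-u_i,\ u_i-h_i\}.$$

The maximum runs over all inequalities and all finite bounds, and $\varphi=-1$ if there are none. The function $\varphi$ is convex. Put

$$X=\{x\mid\varphi(x)\le0\},\qquad \mathcal T=G+N_X.$$

Then $0\in X$, and $u$ solves (1) if and only if $0\in\mathcal T(x)$. Assumption 3 gives a zero $x^*$ of $\mathcal T$ with $\|x^*\|\le1$.

The network uses three constants, all depending only on $k$:

$$K=(32k+64)^{k+2},\qquad r=K^{-5},\qquad N=40k\ln K. \tag{2}$$

Its state consists of vectors $x,y,z\in\mathbb R^k$, a symmetric positive definite matrix $A$, and a scalar $\mu\in(0,1]$. From the state it forms the signals

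$$w=x-y-z,\qquad s=\sqrt{w^TAw},\qquad v=Aw/s\quad(v=0\text{ if }w=0),$$

$$\gamma=r^{-2}\big(w^Ty+s/N-r\|w\|\big)^+,\qquad \omega=\|w\|+\gamma\|v\|+\mu(1-\mu). \tag{3}$$

The problem data enter through the set

$$E=\big\{\beta[\mu\xi+(1-\mu)w]+(1-\beta)\zeta\ \big|\ \xi\in G(x),\ \zeta\in\partial\varphi(x),\ \beta\in B(x)\big\}.$$

Here $B(x)=\{1\}$ if $\varphi(x)<0$, and $B(x)=[0,1]$ if $\varphi(x)=0$. If $\varphi(x)>0$, we take $\beta=0$ and $E=\partial\varphi(x)$.

*State equation:*

$$\frac{dx}{dt}\in-2\operatorname{Sgn}(E),\qquad \frac{dy}{dt}=\frac{w}{\omega},\qquad \frac{dz}{dt}=\frac{\gamma v}{\omega},\qquad \frac{dA}{dt}=-\frac{\gamma vv^T}{2\omega},\qquad \frac{d\mu}{dt}=\frac{\mu(1-\mu)}{\omega}. \tag{4}$$

*Output equation:*

$$u=u^0+RQx. \tag{5}$$

All right-hand sides are set to zero when $\mu=1$, so this value is the stopping signal. Let $\xi^0$ be the element of least norm in $G(0)$. The initial state is

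$$x=y=0,\qquad z=\frac{\xi^0}{1+\|\xi^0\|},\qquad A=I,\qquad \mu=\frac1{2+\|\xi^0\|}. \tag{6}$$

A *trajectory* is a locally absolutely continuous function that starts from (6) and satisfies (4) almost everywhere. The network has $3k+1+k(k+1)/2$ neurons. The *reduced network* is obtained by setting $\gamma\equiv0$. Its $2k+1$ neurons are $x$, $y$, and $\mu$.

To explain the design, put

$$c=y+z,\qquad \lambda=\frac{\mu}{1-\mu},\qquad J_\lambda=(I+\lambda\mathcal T)^{-1}.$$

The first lemma shows that the relay keeps $x$ equal to $J_\lambda(c)$, although the network never evaluates this resolvent.

*Lemma 1:* Under Assumptions 1 and 2, $\mathcal T$ is maximal monotone. As long as $\mu<1$ and $A$ is positive definite, the network has exactly one trajectory. In the internal time $\sigma$ defined by $dt=\omega\,d\sigma$, this trajectory is the solution of

$$x=J_\lambda(c),\qquad y'=w,\qquad z'=\gamma v,\qquad A'=-\tfrac12\gamma vv^T,\qquad \lambda'=\lambda, \tag{7}$$

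where a prime denotes $d/d\sigma$. The same holds for the reduced network.

*Proof:* See the Appendix.

The vector $w$ is the normal of a half-space containing all solutions. The pair $(z,A)$ describes an ellipsoid that locates a solution, and $s$ measures its width along $w$. The threshold $\gamma$ lets the ellipsoid use a half-space only if the cut passes close enough to its center and the ellipsoid is not too thin in that direction. The variable $y$ deals with the remaining cuts. Table I compares the two networks with earlier models.

**TABLE I. Time to an exact solution at output speed at most $2R$**

| Model | Mapping | Neurons | Worst-case time |
|---|---|---|---|
| Gao and Liao [1] | cocoercive | $m+n$ | unbounded for $k=2$ |
| Rescaled projection flows [5]–[7] | strongly monotone, Lipschitz | $n$ | unbounded for $k=2$ |
| Steepest descent [8], [9] | convex subdifferential | $k$ | at most $k^{O(k)}$ |
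| Reduced network | set-valued monotone | $2k+1$ | at most $k^{O(k)}$ |
| Network (4)–(6) | set-valued monotone | $O(k^2)$ | $O(k^{3/2}\sqrt{\log k})$ |

*Remark 1:* Suppose that $F$ is single-valued and continuous and that $C=\mathcal D$. Then the right-hand side of (4) has convex values, and the trajectory before stopping is the unique Filippov solution. In general, the relay acts on one element of $E$ at each time. We do not convexify its outputs over different elements of $E$, and our results make no claim about that larger inclusion.

## III. CONVERGENCE ANALYSIS

The physical time needed to reach $\mu=1$ is

$$t^*=\int_0^\infty\omega\,d\sigma=\operatorname{length}(y)+\operatorname{length}(z)+1-\mu(0). \tag{8}$$

We therefore have to bound two lengths. This uses the following lemmas.

*Lemma 2:* Let $q:I\to\mathbb R^{k+1}$ be continuously differentiable on a compact interval $I$, and let $\epsilon\ge0$ be continuous on $I$. Suppose that

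$$q'(\sigma)^T[q(\bar\sigma)-q(\sigma)]\ge-\epsilon(\sigma)\|q(\bar\sigma)-q(\sigma)\|\qquad\text{for all }\sigma<\bar\sigma\text{ in }I. \tag{9}$$

Then

$$\operatorname{length}(q)\le K\Big(\operatorname{diam}q(I)+\int_I\epsilon\Big).$$

*Proof:* See the Appendix.

When $\epsilon=0$, condition (9) says that the curve never moves away from any of its later points. Such curves are called self-contracted. Orbits of asymmetric monotone mappings usually lack this property because they rotate. The next lemma shows that the growth law $\lambda'=\lambda$ restores it, up to an error caused by the motion of $z$. Define

$$\tau(\sigma)=\int_0^\sigma\gamma.$$

*Lemma 3:* Consider a solution of (7) on an interval $I=[\sigma_1,\sigma_2]$ with $\tau(\sigma_2)-\tau(\sigma_1)\le1$. For $\sigma<\bar\sigma$ in $I$,

$$w(\sigma)^T[y(\bar\sigma)-y(\sigma)]\ge-2\psi(\sigma)[\tau(\bar\sigma)-\tau(\sigma)], \tag{10}$$

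where

$$\psi(\sigma)=s(\sigma)+\int_\sigma^{\sigma_2}e^{\sigma-\theta}s(\theta)\,d\theta.$$

In particular, $y$ is self-contracted when $\gamma\equiv0$.

*Proof:* See the Appendix.

### A. The Reduced Network

*Theorem 1:* Let Assumptions 1 and 2 hold, let $u^0\in C$, and let $u^*$ solve (1). For any $R>0$, the reduced network has a unique trajectory. Its output stays in $C$, has speed at most $2R$, and stops at a solution of (1) at a time

$$t^*\le1+2K\big(1+\|u^*-u^0\|/R\big).$$

*Proof:* See the Appendix.

### B. Polynomial Settling Time

*Theorem 2:* Under Assumptions 1–3, network (4)–(6) has a unique trajectory on $[0,\infty)$, and the following hold.

1. The network stops at a time $t^*\le S_k$, where
$$S_k=2+k\sqrt{80(k+2)\ln(32k+64)}. \tag{11}$$
For all $t\ge t^*$, its output is one fixed solution of (1).
2. At all times, $u(t)\in C$ and $\|u(t)-u^*\|\le4R$. Moreover, $\|x\|\le5$, $\|y\|\le1$, $\|z\|\le4$, and $0\prec A\preceq I$.
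3. Almost everywhere, $\|dx/dt\|\le2$, and each of $y,z,A,\mu$ has speed at most $1$.

*Proof:* See the Appendix.

The exponentially large constant $K$ of Lemma 2 enters (11) only through $\sqrt{\ln K}$. The reason is that the ellipsoid can reach width $r=K^{-5}$ in a direction at a cost of only $\sqrt{\ln(1/r)}$ in length. The cuts that it rejects then move $y$ on such a small scale that the factor $K$ does no harm.

*Corollary 1:* Let Assumptions 1 and 2 hold. Suppose that $u^0\in\mathcal D$, feasible or not, lies within distance $R$ of a solution of (1). Two consecutive runs of the network, with radii $R$ and $4R$, solve (1) in total time at most $2S_k$.

*Proof:* Make the first run without inequality constraints or bounds, using $G=\partial(\varphi^+)$. The zeros of this mapping form $X$, which contains $x^*$. By Theorem 2, the run ends at a point of $C$ within distance $4R$ of $u^*$. Start the second run there. ∎

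*Remark 2:* Theorem 2 concerns an ideal analog system. It bounds speeds, not Lipschitz constants, so it does not conflict with the condition-number lower bounds of [20]. It gives no bound on the number of steps of a digital simulation. The threshold $r$ is exponentially small, although it has only $O(k\log k)$ bits. We do not claim robustness to noise or convergence from initial states other than (6).

### C. A Lower Bound

A *causal solver* assigns a path $x_G(t)$ with $x_G(0)=0$ to each unconstrained problem $0\in G(x)$, subject to one rule. If $G_1$ and $G_2$ agree on a neighborhood of $x_{G_1}([0,t])$, then their paths agree on $[0,t]$. Its memory is unrestricted. Both of our networks are causal, by uniqueness.

*Theorem 3:* Consider a causal solver whose paths are 2-Lipschitz, and let $\bar t<\sqrt k/4$. There is a convex piecewise linear function $f$ on $\mathbb R^k$, with a minimizer of norm $1$, such that $x_{\partial f}(\bar t)$ does not minimize $f$.

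*Proof:* See the Appendix.

## IV. ILLUSTRATIVE EXAMPLES

*Example 1:* Identify $\mathbb R^2$ with the complex plane. Let $C=\mathbb R^2$ and $F(u)=au$, where $a=\delta+\mathrm i$ and $\delta>0$. Take $\|u^0\|=R=1$. This mapping is strongly monotone, Lipschitz, and cocoercive.

The network of [1] reduces to a positive multiple of $du/dt=-F(u)$. So does every model that multiplies the projection residual by a positive scalar gain. Their common orbit is a logarithmic spiral of length $\sqrt{1+\delta^2}/\delta$. At speed $2$, they need time at least $1/(2\delta)$, whatever their parameters are.

For the reduced network, let $\lambda_0=\lambda(0)$. System (7) gives

$$c-x^*=\frac{1+\lambda_0a}{1+\lambda a}\,\big(c(0)-x^*\big).$$

Since $|1+\lambda a|^2\ge|1+\lambda_0a|^2+(\lambda-\lambda_0)^2|a|^2$, this circular arc has length at most $(\pi/2)\|c(0)-x^*\|\le\pi$. By (8), $t^*\le1+\pi$ for every $\delta\ge0$. This includes the pure rotation $\delta=0$.

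*Example 2:* Consider a linear program with real coefficients, a bounded box $\Omega$, and a strictly feasible point. Take $R=\operatorname{diam}\Omega$. Then $F$ is constant, and $\partial\varphi(x)$ is the convex hull of the gradients of the maximal terms in $\varphi$. From any feasible point, the network reaches an exact optimum by time $S_k$. Neither this time nor the number of neurons depends on the number of inequalities, their angles, or degeneracy.

*Example 3:* Consider the saddle function

$$\|u_1\|_1+u_1^TMu_2-\|u_2\|_1$$

on a product of compact convex sets satisfying Assumption 2. Its mapping is

$$F(u)=\big(\partial\|u_1\|_1+Mu_2,\ \ \partial\|u_2\|_1-M^Tu_1\big).$$

This mapping is monotone, but in general it is set-valued, asymmetric, and not cocoercive, so the results of [1] do not apply. With $R=\operatorname{diam}C$, Theorem 2 gives an exact saddle point by time $S_k$ for every matrix $M$.

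## V. CONCLUSION

Under Assumptions 1–3, a network with bounded states and speeds solves set-valued monotone variational inequalities with nonsmooth constraints exactly, in a time polynomial in the dimension and independent of all other problem data. The best possible time at this speed lies between $\Omega(\sqrt k)$ and $O(k^{3/2}\sqrt{\log k})$. We have not determined the exact exponent. It also remains open whether $O(k)$ neurons suffice for polynomial time, and how much of the bound survives noise and imperfect switching.

## APPENDIX

### Proof of Lemma 1

*Step 1: The resolvent.* Fix $c$. By Kakutani's theorem, the variational inequality for $G(x)+x-c$ has a solution on the intersection of $X$ with any closed ball centered at $0$. Strong monotonicity bounds the norm of this solution by $\|\xi^0-c\|$. For a larger ball, it is therefore a solution on $X$. Hence $I+\mathcal T$ is onto, and $\mathcal T$ is maximal monotone by Minty's theorem [21].

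In particular, $\mathcal T$ has a closed graph and $J_\lambda$ is nonexpansive. If $x=J_\lambda(c)$, then $x=J_{\bar\lambda}\big(x+(\bar\lambda/\lambda)(c-x)\big)$. Consequently,

$$\|J_{\bar\lambda}(\bar c)-J_\lambda(c)\|\le\|\bar c-c\|+|1-\bar\lambda/\lambda|\,\|x-c\|. \tag{12}$$

By the Slater condition, $0\notin\partial\varphi(x)$ when $\varphi(x)\ge0$. Also, $N_X(x)=\{\nu\zeta\mid\nu\ge0,\ \zeta\in\partial\varphi(x)\}$ when $\varphi(x)=0$ [22].

*Step 2: Existence.* The function $\gamma$ is locally Lipschitz and is $O(\|w\|)$. For positive definite $A$, the vector $v$ is locally bounded and its derivative in $w$ is $O(1/\|w\|)$. Thus $\gamma v$ and $\gamma vv^T$ are locally Lipschitz, also at $w=0$. Together with (12), this shows that (7) is a locally Lipschitz equation for $(y,z,A,\lambda)$. It has a unique maximal solution.

The state (6) satisfies $c=\lambda\xi^0$, so $x=0=J_\lambda(c)$ initially. Along (7), we have $-w/\lambda=\xi+\nu\zeta$ with $\xi\in G(x)$, $\zeta\in\partial\varphi(x)$, and $\nu\ge0$, where $\nu=0$ if $\varphi(x)<0$. The choice $\beta=1/(1+\mu\nu)$ shows that $0\in E$. By (12),

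$$\|x'\|\le\|c'\|+\|w\|\le2\|w\|+\gamma\|v\|\le2\omega.$$

Hence $dx/dt\in-2\operatorname{Sgn}(0)$. Since $\lambda'=\lambda$ is equivalent to $\mu'=\mu(1-\mu)$, we obtain a trajectory of (4).

*Step 3: Every trajectory is feasible.* Take any trajectory, and choose $\beta,\xi,\zeta$ measurably along it. For almost every $t$,

$$\frac{d}{dt}\varphi(x)=\zeta^T\frac{dx}{dt}.$$

Where $\beta=0$, this derivative equals $-2\|\zeta\|<0$. Thus $\varphi(x)$ never becomes positive. The derivative vanishes almost everywhere on $\{t\mid\varphi(x(t))=0\}$, so $\beta>0$ almost everywhere.

Put $\varepsilon=1/\lambda$. Dividing the selected element of $E$ by $\beta\mu$ gives a measurable $e(t)$ with

$$e\in\mathcal T(x)+\varepsilon w,\qquad \frac{dx}{dt}\in-2\operatorname{Sgn}(e).$$

We also have

$$\frac{d\varepsilon}{dt}=-\frac\varepsilon\omega,\qquad \Big\|\frac{dc}{dt}\Big\|+\frac{\|w\|}{\omega}<2. \tag{13}$$

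*Step 4: Every trajectory satisfies $x=J_\lambda(c)$.* Suppose not. Then there is an interval $(t_0,t_1)$ on which $x\neq J_\lambda(c)$, with equality at $t_0$. On this interval, strong monotonicity gives $\|e\|\ge\varepsilon\|x-J_\lambda(c)\|>0$, and therefore $\|dx/dt\|=2$.

Introduce a variable $\vartheta$ by $d\vartheta/dt=2/\|e\|$. It is locally Lipschitz and has a positive derivative almost everywhere, so its inverse is locally absolutely continuous. In this variable, $dx/d\vartheta=-e$.

Let $\Delta$ denote the forward difference in $\vartheta$ with step $\delta>0$, and put $\varepsilon_\delta=\varepsilon(\vartheta+\delta)$. Since

$$\Delta(\varepsilon w)=\varepsilon_\delta(\Delta x-\Delta c)+(\Delta\varepsilon)w,$$

monotonicity of $\mathcal T$ gives

$$\frac d{d\vartheta}\|\Delta x\|\le-\varepsilon_\delta\|\Delta x\|+\varepsilon_\delta\|\Delta c\|+|\Delta\varepsilon|\,\|w\|.$$

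Fix $\vartheta_2$ at which $dx/d\vartheta=-e$. Integrate from $\vartheta_1$ to $\vartheta_2$, divide by $\delta$, and let $\delta\downarrow0$. Difference quotients of absolutely continuous functions converge in $L^1$. Returning to the variable $t$ in the integral, we get

$$\|e(\vartheta_2)\|\le\liminf_{\delta\downarrow0}\frac{\|\Delta x(\vartheta_1)\|}\delta+\int_{t(\vartheta_1)}^{t(\vartheta_2)}\varepsilon\Big(-2+\Big\|\frac{dc}{dt}\Big\|+\frac{\|w\|}\omega\Big)dt. \tag{14}$$

The integrand is negative by (13). There are two cases.

- Suppose that $\vartheta\to-\infty$ as $t\downarrow t_0$. Then $1/\|e\|$ is not integrable near $t_0$. We can choose $\vartheta_1<\vartheta_2$ at which the first term on the right of (14) equals $\|e(\vartheta_1)\|$ and is arbitrarily small.
- Suppose that $\vartheta$ has a finite limit $\vartheta_0$. At this point, $-\varepsilon_0w_0\in\mathcal T(x_0)$, where the subscript denotes values at $t_0$. Monotonicity gives $\frac d{d\vartheta}\|x-x_0\|\le\|\varepsilon w-\varepsilon_0w_0\|$, and the right side tends to zero as $\vartheta\downarrow\vartheta_0$. So the first term on the right of (14) vanishes for $\vartheta_1=\vartheta_0$.

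In both cases $e(\vartheta_2)=0$, a contradiction. Every trajectory therefore solves (7) and is unique. The same proof applies when $\gamma\equiv0$. ∎

### Proof of Lemma 2

Write $I=[\sigma_1,\sigma_2]$ and set

$$M=2(k+2),\qquad \delta=\frac1{4\sqrt M},\qquad \mathcal E(\sigma)=\int_\sigma^{\sigma_2}\epsilon.$$

By (9), the distance from $q(\sigma)$ to a fixed later point increases at rate at most $\epsilon(\sigma)$. Thus, for $\sigma\le\sigma_a\le\sigma_b$,

$$\|q(\sigma_a)-q(\sigma_b)\|\le\|q(\sigma)-q(\sigma_b)\|+\mathcal E(\sigma)-\mathcal E(\sigma_a). \tag{15}$$

Call a time $\sigma<\sigma_2$ *good* if $\|q'(\sigma)\|>M\epsilon(\sigma)$. The other times contribute at most $M\int_I\epsilon$ to the length.

Fix a good time $\sigma$. Call $\bar\sigma>\sigma$ *far* if

$$\|q(\bar\sigma)-q(\sigma)\|>M[\mathcal E(\sigma)-\mathcal E(\bar\sigma)].$$

Let $U$ be the closure of the set of unit vectors in the directions $q(\bar\sigma)-q(\sigma)$, with $\bar\sigma$ far. All times just after $\sigma$ are far, so $U$ contains $q'(\sigma)/\|q'(\sigma)\|$.

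For far times $\sigma_a<\sigma_b$, put $a=q(\sigma_a)-q(\sigma)$ and $b=q(\sigma_b)-q(\sigma)$. By (15), $\|a-b\|\le\|b\|+\|a\|/M$. Squaring gives $a^Tb\ge-\|a\|\|b\|/M$. Hence any two vectors of $U$ have inner product at least $-1/M$.

Every point of $\operatorname{conv}U$ is a convex combination of at most $k+2$ vectors of $U$. Its squared norm is therefore at least

$$\frac1{k+2}-\frac1M=\frac1M.$$

Let $\hat a$ be the unit vector in the direction of the point of least norm in $\operatorname{conv}U$. Then $\hat a^Tb\ge M^{-1/2}$ for all $b\in U$. It follows that every $\chi$ in the ball of radius $\delta$ about $-\hat a/2$ satisfies

$$\|\chi\|\le1,\qquad \chi^Tb\le-\delta\quad\forall b\in U. \tag{16}$$

For each $\chi$ in the unit ball, define

$$f_\chi(\sigma)=\chi^Tq(\sigma)+M\mathcal E(\sigma),\qquad W_\chi(\sigma)=\max_{\bar\sigma\ge\sigma}f_\chi(\bar\sigma).$$

The function $W_\chi$ is Lipschitz and nonincreasing. Its total decrease is at most $\operatorname{diam}q(I)+M\int_I\epsilon$. Moreover, $W_\chi'=f_\chi'$ almost everywhere on the set where $W_\chi=f_\chi$.

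Suppose that $\sigma$ is good and $\chi$ satisfies (16). Then $f_\chi(\bar\sigma)\le f_\chi(\sigma)$ for all $\bar\sigma>\sigma$. For far times this follows from $\chi^Tb\le0$, and for the other times from $\|\chi\|\le1$. Thus

$$W_\chi(\sigma)=f_\chi(\sigma),\qquad -f_\chi'(\sigma)\ge\delta\|q'(\sigma)\|.$$

These vectors $\chi$ fill at least a fraction $\delta^{k+1}$ of the unit ball. Averaging over $\chi$ and using Fubini's theorem gives

$$\delta^{k+2}\int_{\rm good}\|q'\|\le\operatorname{diam}q(I)+M\int_I\epsilon.$$

Add the contribution of the other times. Since $\delta^{-2}=32k+64$, we have $2M\delta^{-(k+2)}\le K$, and the lemma follows. ∎

### Proof of Lemma 3

By the Cauchy–Schwarz inequality, $vv^T\preceq A$. Hence $-\frac12\gamma A\preceq A'\preceq0$. For any vector $b$, the values of $\sqrt{b^TAb}$ at two times in $I$ therefore differ by a factor of at most $e^{1/4}<2$. Also,

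$$|b^Tz'|\le\gamma\sqrt{b^TAb}. \tag{17}$$

Fix $\sigma$ and let $\theta\in[0,\bar\sigma-\sigma]$. Put

$$w_0=w(\sigma),\qquad Y(\theta)=y(\sigma+\theta)-y(\sigma),\qquad Z(\theta)=z(\sigma+\theta)-z(\sigma),$$

and let $\Delta\tau=\tau(\bar\sigma)-\tau(\sigma)$. Note that $Y'(\theta)=w(\sigma+\theta)$.

At every time, $-w/\lambda\in\mathcal T(x)$. Since $\lambda(\sigma+\theta)=e^\theta\lambda(\sigma)$, monotonicity gives

$$(e^\theta w_0-Y')^T(Y+Z+Y'-w_0)\ge0.$$

Expanding this inequality yields

$$\frac d{d\theta}\Big[(e^\theta+1)w_0^TY-\tfrac12\|Y\|^2\Big]\ge e^\theta\|w_0\|^2+\|Y'\|^2-(e^\theta w_0-Y')^TZ.$$

By (17) and the comparison of widths above, the right side is at least

$$-2\Delta\tau\,[e^\theta s(\sigma)+s(\sigma+\theta)].$$

Integrate up to $\bar\theta=\bar\sigma-\sigma$, using $Y(0)=0$:

$$(e^{\bar\theta}+1)\,w_0^TY(\bar\theta)\ge-2\Delta\tau\Big[(e^{\bar\theta}-1)s(\sigma)+\int_0^{\bar\theta}s(\sigma+\theta)\,d\theta\Big].$$

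Since $(e^{\bar\theta}+1)^{-1}\le e^{-\theta}$ for $\theta\le\bar\theta$, this proves (10). ∎

### Proof of Theorem 1

Let $x^*$ correspond to $u^*$. From $-w/\lambda\in\mathcal T(x)$ and $0\in\mathcal T(x^*)$, we obtain

$$w^T(x^*-x)\ge0. \tag{18}$$

For the reduced network, $c'=w$. So $\|c-x^*\|$ is nonincreasing, and (7) has a solution for all $\sigma\ge0$. Lemmas 2 and 3, with $\epsilon=0$, give

$$\operatorname{length}(y)\le2K\|c(0)-x^*\|\le2K(1+\|x^*\|).$$

The bound on $t^*$ follows from (8).

Since $x$ is 2-Lipschitz in $t$, it has a limit $x^\infty$ as $t\uparrow t^*$. The vector $w$ is bounded and $\lambda\to\infty$. Hence $-w/\lambda\to0$, and the closed graph of $\mathcal T$ gives $0\in\mathcal T(x^\infty)$. Finally, $\mu\to1$, so the network stops at $t^*$. ∎

### Proof of Theorem 2

We work on a compact interval $[0,\bar\sigma]$ on which the solution of (7) exists. All the bounds will be independent of $\bar\sigma$. From (2), we have $1\le N\le K$, $N=8k\ln(1/r)$, and $K>288$.

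*Step 1: The ellipsoid keeps track of a solution.* Put $H=A^{-1}$. When $w\ne0$,

$$H'=\frac{\gamma\,ww^T}{2s^2},\qquad (\ln\det H)'=\frac\gamma2. \tag{19}$$

When $w=0$, both derivatives and $\gamma$ vanish. Define

$$V=(z-x^*)^TH(z-x^*),\qquad \rho=\frac{w^T(x^*-z)}s.$$

Then $V(0)\le4$ and $|\rho|\le\sqrt V$. Whenever $\gamma>0$,

$$V'=\gamma\big(\tfrac12\rho^2-2\rho\big).$$

By (18), $w^T(x^*-z)\ge w^T(x-z)\ge w^Ty$. The threshold in (3) therefore gives

$$\gamma>0\quad\Longrightarrow\quad \rho>\frac{r\|w\|}s-\frac1N. \tag{20}$$

While $V\le9$, we thus have $-1/N<\rho\le3$ whenever $\gamma>0$. This implies $V'\le3\gamma/N$. By continuity, $V\le7$ as long as $\tau\le N$.

*Step 2: $\tau$ never reaches $N$.* While $\tau\le N$, (20) shows that $\|w\|/s\le4/r$ whenever $\gamma>0$. Hence $(\operatorname{tr}H)'\le8\gamma/r^2$. By (19) and the arithmetic–geometric mean inequality,

$$e^{\tau/(2k)}=(\det H)^{1/k}\le1+\frac{8\tau}{kr^2}.$$

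At $\tau=N$, this would read $r^{-4}\le1+64r^{-2}\ln(1/r)$. That is false, because $r\le96^{-15}$. Thus, on the whole interval,

$$\tau<N,\qquad V\le7,\qquad e^{-N/2}I\preceq A\preceq I. \tag{21}$$

*Step 3: The length of $z$.* We have $(\operatorname{tr}A)'=-\gamma\|v\|^2/2$ and $\operatorname{tr}A(0)=k$. Therefore

$$\operatorname{length}(z)=\int\gamma\|v\|\le\Big(\int\gamma\Big)^{1/2}\Big(\int\gamma\|v\|^2\Big)^{1/2}\le\sqrt{2kN}. \tag{22}$$

*Step 4: The length of $y$.* Put

$$L=\int_0^{\bar\sigma}\|w\|,\qquad \Lambda=rL+r^2N.$$

The definition of $\gamma$ implies

$$w^Ty+s/N\le r\|w\|+r^2\gamma.$$

Integrating with $y'=w$ and $y(0)=0$ gives

$$\max_{[0,\bar\sigma]}\|y\|\le\sqrt{2\Lambda},\qquad \int_0^{\bar\sigma}s\le N\Lambda. \tag{23}$$

Divide $[0,\bar\sigma]$ into at most $2N$ intervals, on each of which $\tau$ increases by at most $1$. On one such interval $I$, consider the lifted curve

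$$q=\big(y,\ \sqrt\Lambda\,\tau\big)\in\mathbb R^{k+1}.$$

Its diameter is at most $(2\sqrt2+1)\sqrt\Lambda\le4\sqrt\Lambda$. Its last coordinate is nondecreasing, so Lemma 3 shows that (9) holds with $\epsilon=2\psi/\sqrt\Lambda$. Fubini's theorem gives $\int_I\psi\le2\int_Is$. By Lemma 2,

$$\int_I\|w\|\le K\Big(4\sqrt\Lambda+\frac4{\sqrt\Lambda}\int_Is\Big).$$

Summing over the intervals and using (23), we obtain

$$L\le12KN\sqrt\Lambda.$$

Suppose that $L>1$. Since $rN\le1$, we then have $\Lambda\le2rL$, and so

$$L\le288K^2N^2r\le288/K<1.$$

This contradiction proves that $L\le1$.

*Step 5: Conclusion.* By (21) and $L\le1$, the state $(y,z,A)$ stays in a compact set on which $A$ is positive definite. The solution of (7) therefore exists for all $\sigma\ge0$. By (8) and (22),

$$t^*\le2+\sqrt{2kN}=S_k.$$

Since $A\preceq I$, we have $\|v\|\le1$. The speed bounds now follow from (3) and (4). All states thus have limits at $t^*$, where $\mu=1$. As in the proof of Theorem 1, the limit of $x$ is a zero of $\mathcal T$.

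Finally, $\|y\|\le1$, and $\|z-x^*\|\le\sqrt7$ because $H\succeq I$. Nonexpansiveness of $J_\lambda$ gives

$$\|x-x^*\|\le\|c-x^*\|\le1+\sqrt7<4.$$

These inequalities yield the stated bounds on the states. Feasibility and uniqueness follow from Lemma 1. ∎

### Proof of Theorem 3

Put $a=k^{-1/2}$ and $M=k+3$. For $b\in\{-1,1\}^k$, define

$$f_b(x)=\max\Big\{0,\ \max_{1\le j\le k}M^{-j}(a-b_jx_j)\Big\}.$$

Its minimizers are the points with $b_jx_j\ge a$ for all $j$. They include the unit vector $ab$.

Suppose that, for every $b$, the solver is at a minimizer of $f_b$ at time $\bar t$. Up to that time, all paths satisfy $\|x\|\le\sqrt k/2$. The $i$th affine piece is then at most $M^{-i}a(1+k/2)$. For $i>j$, this is strictly less than $M^{-j}a/2$.

We choose signs $b_1,\dots,b_k$ and times $0=t_0<t_1<\dots<t_k\le\bar t$ inductively, so that the following hold after stage $j\ge1$.

- The path on $[0,t_j]$ does not depend on $b_{j+1},\dots,b_k$.
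- At each point of this path, one of the first $j$ pieces is at least $M^{-j}a/2$.

At stage $j$, choose $b_j$ with $b_jx_j(t_{j-1})\le0$, and fix the later signs arbitrarily. Let $t_j$ be the first time after $t_{j-1}$ at which $b_jx_j=a/2$. Such a time exists and is at most $\bar t$, because the path is at a minimizer at time $\bar t$.

On $[t_{j-1},t_j]$, the $j$th piece is at least $M^{-j}a/2$. Together with the induction hypothesis, this proves the second property. All pieces after the $j$th are therefore inactive on a neighborhood of the path up to $t_j$, for every choice of their signs. Causality proves the first property.

The speed bound gives $t_j-t_{j-1}\ge a/4$. Hence $\bar t\ge ka/4=\sqrt k/4$, a contradiction. ∎

## REFERENCES

[1] X. Gao and L.-Z. Liao, "A novel neural network for generally constrained variational inequalities," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 28, 2017.

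[2] E. K. P. Chong, S. Hui, and S. H. Żak, "An analysis of a class of neural networks for solving linear programming problems," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[3] M. Forti, P. Nistri, and M. Quincampoix, "Generalized neural network for nonsmooth nonlinear programming problems," *IEEE Trans. Circuits Syst. I*, vol. 51, 2004.

[4] Q. Liu and J. Wang, "Finite-time convergent recurrent neural network with a hard-limiting activation function for constrained optimization with piecewise-linear objective functions," *IEEE Trans. Neural Netw.*, vol. 22, 2011.

[5] K. Garg, M. Baranwal, R. Gupta, and M. Benosman, "Fixed-time stable proximal dynamical system for solving MVIPs," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] N. V. Tran, "A novel neural network with predefined-time stability for solving generalized monotone inclusion problems with applications," arXiv:2601.20338, 2026.

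[7] V. K. Khan, V. K. Varshney, and M. K. Ahmad, "Fixed-time convergence of time-varying neurodynamic systems for mixed variational inequalities," arXiv:2605.00002, 2026.

[8] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

[9] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, 2015.

[10] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

[11] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, "A nearly-linear bound for chasing nested convex bodies," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2019.

[12] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2020.

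[13] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[14] B. T. Polyak, "A general method of solving extremum problems," *Soviet Math. Dokl.*, vol. 8, 1967.

[15] H. Attouch, M. Marques Alves, and B. F. Svaiter, "A dynamic approach to a proximal-Newton method for monotone inclusions in Hilbert spaces, with complexity $O(1/n^2)$," *J. Convex Anal.*, vol. 23, 2016.

[16] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[17] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[18] J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, vol. 9, 1993.

[19] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," arXiv:2002.03546, 2020.

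[21] H. Brézis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*. North-Holland, 1973.

[22] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.
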